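# NECESSARY AND SUFFICIENT CONDITIONS FOR OBJECTIVE-INDEPENDENT RANK-ONE SOLUTIONS OF COMPLEX SEPARABLE SEMIDEFINITE PROGRAMS, WITH APPLICATIONS TO BEAMFORMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Ma showed that matrix inequalities on the data can give a complex separable semidefinite program (SDP) a solution of rank one in all blocks but one, however many constraints there are. We keep only their inequality on the objective, and determine all constraint matrices that guarantee such a solution for every objective satisfying it. If the guarantee is to hold for all right-hand sides, each block must meet one of three conditions: a bound on negative eigenvalues, a constraint count, or a constraint count on a hyperplane. These conditions are also sufficient. For rational data they can be tested in polynomial time when no block is assumed to be nonzero. We then show that local versions of the three conditions, applied to the active constraints, are necessary and sufficient for almost every individual right-hand side. The dimension and the numbers of blocks and constraints are arbitrary. Applications to multicasting, wireless power transfer and physical-layer security are given.

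***Index Terms*—** Semidefinite relaxation, rank-one solution, separable semidefinite program, transmit beamforming

## 1. INTRODUCTION

Semidefinite relaxation (SDR) solves a nonconvex quadratically constrained quadratic program (QCQP) exactly when the relaxed problem has a rank-one solution [1]. Two kinds of guarantee are widely used in beamforming. The first counts constraints. By the Shapiro-Barvinok-Pataki (SBP) argument [2], in the separable form of Huang and Palomar [3], $m$ nonzero complex blocks tolerate $m+2$ constraints. The second uses matrix inequalities and allows any number of constraints. Li and Ma [4] gave a general result of this kind; see [5, 6] for related ones.

It is natural to ask whether other guarantees remain to be found. Further sufficient conditions include non-intersecting constraints [7, 8] and counts of nonzero blocks and slack constraints [9]. Necessary conditions are scarcer. They are known for two homogeneous real inequalities [7] and for cones defined by the quadrics of a reduced variety [10]. Others concern a fixed objective and are expressed through its dual solutions or convex multipliers [11, 12]. We know of no earlier classification covering arbitrary constraint matrices.

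We study the problem

$$
\begin{aligned}
\min_{X_1,\dots,X_{m+1}\succeq0}\ &\sum_{j=1}^{m+1}\mathrm{Tr}(C_jX_j)\\
\text{s.t. }\ &\sum_{j=1}^{m+1}\mathrm{Tr}(F_{tj}X_j)\ \trianglelefteq_t\ b_t,\quad t=1,\dots,M,
\end{aligned}\tag{1}
$$

where all matrices lie in $\mathbb H^n$, the space of $n\times n$ Hermitian matrices, and each $\trianglelefteq_t$ is $\le$ or $=$. As in [4], the last block is *free*: it models artificial noise or an energy signal, and its rank does not matter. A *rank-one solution* is an optimal solution with $\mathrm{rank}(X_j)\le1$ for $j\le m$. Of the four matrix conditions in [4], we retain only

$$C_j\succeq C_{m+1},\qquad j=1,\dots,m.\tag{2}$$

Problems without a free block are included. If the free block occurs in no constraint, (2) covers exactly the positive semidefinite objectives. If it occurs only in a trace bound of its own, (2) covers all objectives.

Our result is the following. *A rank-one guarantee for all objectives obeying (2) always comes from one of three conditions on each block. This is true of guarantees for all right-hand sides, and, in local form, of the guarantee for almost every single right-hand side.* One condition is the exact form of Li and Ma's inequalities, one is the exact form of the SBP count, and the third is a count on a hyperplane. We do not characterize tightness for one prescribed objective, which may hold when all three conditions fail.

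## 2. MAIN RESULTS

Let $\mathcal K$ be the cone of $\lambda\in\mathbb R^M$ with $\lambda_t\ge0$ for every inequality constraint $t$. Write

$$F_j(\lambda)=\sum_t\lambda_tF_{tj},\qquad \Delta_j(\lambda)=F_j(\lambda)-F_{m+1}(\lambda),$$

and let $n_-(\cdot)$ denote the number of negative eigenvalues. A *hyperplane* is a complex subspace $U\subset\mathbb C^n$ of dimension $n-1$. A matrix $F$ *vanishes on* $U$ if $x^HFy=0$ for all $x,y\in U$. Dimensions of spaces of matrices are real dimensions.

An objective is *admissible* for $b$ if it satisfies (2), problem (1) has optimal solutions, and $\sum_{j\le m}\mathrm{Tr}(X_j)$ attains its minimum over them. This second minimization is the device used in [4]. Its attainment is automatic when the optimal set is bounded. We make no duality assumption.

Fix a subspace $\Lambda\subseteq\mathbb R^M$, a set $Q\subseteq\{1,\dots,m\}$ and a block $i\in Q$. For $J\subseteq Q$, let

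$$d(J)=\dim\{(F_j(\lambda))_{j\in J}:\lambda\in\Lambda\}.$$

For $\Lambda=\mathbb R^M$, this is the number of linearly independent constraints seen by the blocks in $J$. Define $d_U(J)$ in the same way, but with the form $F_i(\lambda)$ restricted to $U$; thus $d_U(J)=d(J)$ if $i\notin J$. The two counting conditions for $(\Lambda,Q,i)$ are:

**(C)** $d(J)\le|J|+2$ for some $J\subseteq Q$ containing $i$.

**(H)** $d_U(J)\le|J|-1$ for some $J\subseteq Q$ and some hyperplane $U$.

### 2.1. All Right-Hand Sides

In beamforming, some blocks are known in advance to be nonzero. We denote their set by $P$, which may be empty.

**Theorem 1** *Fix the matrices $F_{tj}$ and a set $P\subseteq\{1,\dots,m\}$. The following are equivalent.*

*a) Problem (1) has a rank-one solution for every $b$ and every admissible objective whose optimal solutions all have $X_j\neq0$ for $j\in P$.*

*b) For each $i\le m$, with $Q=P\cup\{i\}$ and $\Lambda=\mathbb R^M$, at least one of (C), (H) and the following condition holds:*

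**(I)** *No $\lambda\in\mathcal K$ has both $n_-(\Delta_i(\lambda))\ge2$ and $n_-(\Delta_j(\lambda))\ge1$ for all $j\in Q$.*

The proof uses three lemmas. Let $X$ be feasible, let $A$ be its set of active constraints, and write $X_j=V_jV_j^H$ with $V_j$ of full column rank (with no columns if $X_j=0$). Call $X$ *rigid* if it has the following two properties.

**(R1)** The map on tuples of Hermitian matrices
$$L_{A,V}(D)=\Big(\sum_{j=1}^{m+1}\mathrm{Tr}(F_{tj}V_jD_jV_j^H)\Big)_{t\in A}$$
is injective.

**(R2)** Some $\lambda\in\mathcal K$ supported on $A$ satisfies $V_j^H\Delta_j(\lambda)V_j\prec0$ for every $j\le m$ with $X_j\ne0$.

Every extreme point of the feasible set satisfies (R1). Indeed, if $L_{A,V}(D)=0$, then both points $(X_j\pm\tau V_jD_jV_j^H)_j$ are feasible for small $\tau$. This is the SBP argument [2].

**Lemma 1** *Every admissible objective has a rigid optimal solution. Every rigid point is the unique optimal solution for some admissible objective.*

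*Proof:* The optimal solutions minimizing $\sum_{j\le m}\mathrm{Tr}(X_j)$ form a nonempty closed face of the feasible set. This face contains no line, so it has an extreme point $X$, and $X$ satisfies (R1).

Suppose (R2) fails. Separate the cone of tuples $(V_j^H\Delta_j(\lambda)V_j)_{j\le m}$, with $\lambda\in\mathcal K$ supported on $A$, from the negative definite tuples. This gives matrices $D_j\succeq0$, not all zero, such that

$$\sum_{j\le m}\mathrm{Tr}\big((F_{tj}-F_{t,m+1})V_jD_jV_j^H\big)\ge0,\qquad t\in A,$$

with equality for the equality constraints. Subtract $\tau V_jD_jV_j^H$ from each $X_j$, $j\le m$, and add the sum of these matrices to $X_{m+1}$. (A transfer of this kind is used in [13].) For small $\tau>0$ the new point is feasible, and by (2) it is optimal. It has a smaller value of $\sum_{j\le m}\mathrm{Tr}(X_j)$, a contradiction.

Conversely, let $X$ be rigid. Perturb $\lambda$ in (R2) so that it is positive on every active inequality. Let $\Pi_j$ be the orthogonal projector onto $\ker X_j$, and put

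$$Z_j=\beta\Pi_j\ \ (j\le m),\qquad Z_{m+1}=\epsilon\Pi_{m+1},\qquad C_j=Z_j-F_j(\lambda).$$

By (R2) and a Schur complement, $\beta\Pi_j-\Delta_j(\lambda)\succ0$ for all $j\le m$ when $\beta>0$ is large. Hence (2) holds for small $\epsilon>0$. A feasible point $X'$ with slacks $s_t$ has objective value

$$-\lambda^Tb+\sum_j\mathrm{Tr}(Z_jX_j')+\sum_t\lambda_ts_t .$$

Both sums are nonnegative and vanish at $X$. If they vanish at $X'$, then $X'_j=V_jD_jV_j^H$ for some $D_j$, and all constraints in $A$ are active at $X'$. Then (R1) gives $X'=X$. ■

The next lemma extends a theorem of Weaver [14, Theorem 3.3], who treated spaces containing the identity.

**Lemma 2** *Let $S\subseteq\mathbb H^n$ be a subspace with $\dim S\ge4$. Either $\{V^HFV:F\in S\}=\mathbb H^2$ for some $V\in\mathbb C^{n\times2}$, or all members of $S$ vanish on one hyperplane.*

*Proof:* Suppose that $\rho_V:S\to\mathbb H^2$, $F\mapsto V^HFV$, is never onto. Consider the open set of rank-two matrices $V$ at which $\rho_V$ has its largest rank. There the kernel of $\rho_V$ and the orthogonal complement of its image are nonzero and vary smoothly. On a smaller open set we can therefore choose a smooth nonzero $D(V)\in\mathbb H^2$, of constant rank, with

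$$\mathrm{Tr}\big(D(V)V^HFV\big)=0\qquad\text{for all }F\in S.\tag{3}$$

*Case 1: $D$ has rank two.* Differentiate (3) at $V$ in a direction $\dot V$, for a fixed $F\in\ker\rho_V$. We obtain $\mathrm{Re}\,\mathrm{Tr}(DV^HF\dot V)=0$ for all $\dot V$, so $FV=0$. Consequently, $SV=\{FV:F\in S\}$ has dimension at most three.

Now choose locally a smooth nonzero $F(V)\in\ker\rho_V$. Differentiating $F(V)V=0$ gives $F\dot V=-\dot FV\in SV$ for every $\dot V\in\mathbb C^{n\times2}$. The matrices $F\dot V$ fill a space of dimension $4\,\mathrm{rank}(F)\ge4$. So this case cannot occur.

*Case 2: $D$ has rank one.* Locally, let $u(V)$ be a nonvanishing column of $D(V)$. By (3), each vector $x=cVu(V)$, with $c\in\mathbb C\setminus\{0\}$, satisfies $x^HFx=0$ for all $F\in S$.

The image of the differential of $(V,c)\mapsto x$ contains $\mathbb Cx\subset\mathrm{range}(V)$. Together with $\mathrm{range}(V)$ it spans $\mathbb C^n$ over $\mathbb R$, because $\dot Vu$ is arbitrary. Its real codimension is thus at most two. Applying the constant rank theorem at a point of maximal rank, we obtain a real submanifold $\mathcal Z\subset\mathbb C^n$ of codimension at most two on which $x^HFx=0$ for all $F\in S$.

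Let $T$ be the tangent space at any $x\in\mathcal Z$. One differentiation shows that $Fx$ is normal to $T$ for each $F\in S$. Hence $N=\{F\in S:Fx=0\}$ has dimension at least two. For $F\in N$, a second differentiation along curves in $\mathcal Z$ gives $v^HFv=0$ on $T$. Therefore $\mathrm{Re}(v^HFw)=0$ for all $v,w\in T$.

Suppose that $T+\mathrm iT=\mathbb C^n$. Then $F\in N$ is determined by the alternating form $\mathrm{Im}(v^HFw)$ on $T$. This form is zero when $v\in T\cap\mathrm iT$, so it descends to $T/(T\cap \mathrm iT)$. That quotient has real dimension $\mathrm{codim}\,T\le2$, which forces $\dim N\le1$, a contradiction. So $T+\mathrm iT$ is a proper subspace, and $T$ is a complex hyperplane.

Locally, $\mathcal Z$ is therefore the graph of a function with complex-linear differential, and it has a holomorphic parametrization $x(z)$. Applying $\partial_{\bar z_p}\partial_{z_q}$ to $x(z)^HFx(z)=0$ gives $(\partial_px)^HF(\partial_qx)=0$ for all $p,q$. Thus every $F\in S$ vanishes on $T$. ■

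**Lemma 3** *Conditions (C) and (H) both fail for $(\Lambda,Q,i)$ if and only if there are $V_i\in\mathbb C^{n\times2}$ and $V_j\in\mathbb C^{n}$, $j\in Q\setminus\{i\}$, for which the map*

$$\Lambda\to\mathbb H^2\times\mathbb R^{|Q|-1},\qquad\lambda\mapsto(V_j^HF_j(\lambda)V_j)_{j\in Q}\tag{4}$$

*is onto.*

*Proof:* If (4) is onto, then $d(J)\ge|J|+3$ whenever $i\in J$. Also, the range of $V_i$ contains a nonzero vector of every hyperplane $U$, so $d_U(J)\ge|J|$ for all $J$.

For the converse, put $Q'=Q\setminus\{i\}$ and $q=|Q'|$. Let $y_j(v)$ be the functional $\lambda\mapsto v^HF_j(\lambda)v$ on $\Lambda$. Let $E_j$ be the span of all $y_j(v)$, and let $E_i^U$ be the span of the $y_i(v)$ with $v\in U$. Then $d(J)=\dim\sum_{j\in J}E_j$, and $d_U(J)$ is obtained by replacing $E_i$ with $E_i^U$.

For $x=(x_j)_{j\in Q'}$, write $Y_x=\mathrm{span}\{y_j(x_j):j\in Q'\}$. The defect form of Rado's theorem on independent transversals [15], applied modulo a subspace $E$, states that

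$$\max_x\dim(E+Y_x)=\min_{J\subseteq Q'}\Big[\dim\Big(E+\sum_{j\in J}E_j\Big)+q-|J|\Big].\tag{5}$$

The maximum is attained on a dense open set, since minors are polynomials in the real coordinates of $x$. As (C) and (H) fail, the value of (5) is $q$ for $E=0$, at least $q+4$ for $E=E_i$, and at least $q+1$ for each $E=E_i^U$.

Let $O$ be the dense open set on which the first two maxima are attained. For $x\in O$, let $\Lambda_x\subseteq\Lambda$ be the annihilator of $Y_x$, and put $S_x=F_i(\Lambda_x)$. Then

$$\dim S_x=\dim(E_i+Y_x)-q\ge4.$$

If the first alternative of Lemma 2 holds for some $S_x$, it supplies $V_i$, and (4) is onto with $V_j=x_j$. Otherwise each $S_x$ vanishes on a hyperplane $U_x$.

The Hermitian matrices that vanish on two given distinct hyperplanes form a space of dimension two. To see this, take the hyperplanes to be $z_1=0$ and $z_2=0$; only the entries $(1,2)$ and $(2,1)$ can be nonzero. If $x,x'\in O$ differ in one component, then $\Lambda_x\cap\Lambda_{x'}$ has codimension at most one in $\Lambda_x$. Hence $\dim(S_x\cap S_{x'})\ge3$, and $U_x=U_{x'}$.

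It follows that $U_x$ equals a fixed $U$ on a product of open balls contained in $O$. On this open set $E_i^U\subseteq Y_x$, so $\dim(E_i^U+Y_x)=q$. This contradicts the value of (5) for $E_i^U$. ■

*Proof of Theorem 1:* Suppose a) fails. By Lemma 1 there is a rigid point with $\mathrm{rank}(X_i)\ge2$ for some $i\le m$ and with $X_j\ne0$ for $j\in P$. Then (R2) shows that (I) fails. By (R1), the adjoint of $L_{A,V}$ is onto. Keeping two columns of $V_i$ and one column of each other $V_j$, $j\in Q$, gives a surjection (4). So (C) and (H) fail too.

Conversely, suppose all three conditions fail for $i$, and let $\lambda$ violate (I). Among the tuples $V$ of the sizes in Lemma 3, those with $V_j^H\Delta_j(\lambda)V_j\prec0$ for all $j\in Q$ form a nonempty open set. Those for which (4) is onto form a dense set, because by Lemma 3 some maximal minor is a nonzero polynomial. Choose $V$ in both sets. Put $X_j=V_jV_j^H$ for $j\in Q$, set the other blocks to zero, and choose $b$ so that all constraints are active. This point is rigid and has $\mathrm{rank}(X_i)=2$. By Lemma 1, a) fails. ■

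Under the hypotheses of [4] with $r_i=1$, every $\Delta_i(\lambda)$ with $\lambda\in\mathcal K$ is a positive semidefinite matrix minus one of rank at most one, so (I) holds. The count in [3] is (C) with $J=P=\{1,\dots,m\}$. For $P=\emptyset$, the theorem takes a particularly simple form.

**Corollary 1** *Problem (1) has a rank-one solution for all $b$ and all admissible objectives if and only if, for each $i\le m$, at least one of the following holds:*

*i) $n_-(\Delta_i(\lambda))\le1$ for all $\lambda\in\mathcal K$;*

*ii) $F_{1i},\dots,F_{Mi}$ span a space of dimension at most three;*

*iii) $F_{1i},\dots,F_{Mi}$ vanish on a common hyperplane.*

*For data with rational real and imaginary parts, this can be decided in deterministic polynomial time.*

*Proof:* Only the last statement needs proof. If $V^H\Delta_i(\lambda)V\prec0$ for a two-column $V$, Carathéodory's theorem for cones in $\mathbb H^2$ lets us take $\lambda\in\mathcal K$ with at most four nonzero entries. Fix such a support. Since all eigenvalues are real, Descartes' rule determines $n_-$ from the signs of the coefficients of the characteristic polynomial. These coefficients are polynomials of degree at most $n$ in four variables, computable by interpolation. Their sign patterns on $\mathcal K$ can be listed in polynomial time, as the number of variables is fixed [16]. This decides i).

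By Lemma 3, ii) or iii) holds exactly when all $4\times4$ minors of the $M\times4$ real matrix with rows $V^HF_{ti}V\in\mathbb H^2$ vanish identically in $V$. There are $O(M^4)$ minors, each of degree eight, and they can be expanded in polynomial time. ■

**Remark 1** Condition (H) is needed even with $|J|>1$. Take $m=2$, $P=\{1,2\}$, $n\ge3$, and an unused free block. Let $F_{11}=F_{12}=-I$. Add four constraints on $X_1$ alone, with independent matrices that vanish on $U$. For $i=1$, conditions (I) and (C) fail, and (H) holds only with $J=\{1,2\}$. For $i=2$, condition (C) holds.

### 2.2. Almost Every Right-Hand Side

Theorem 1 may produce a counterexample whose $b$ has no physical meaning. We now fix $b$, and call it *tight* if every admissible objective has a rank-one solution. For a feasible $X$, let $A(X)$ be the active set, and define

$$Q(X)=\{j\le m:X_j\neq0\},$$
$$\Lambda(X)=\{\lambda\in\mathbb R^M\text{ supported on }A(X):\ X_{m+1}F_{m+1}(\lambda)X_{m+1}=0\}.$$

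**Theorem 2** *Fix the matrices $F_{tj}$. For every $b$ outside a set of Lebesgue measure zero, the following are equivalent.*

*a) The vector $b$ is tight.*

*b) For every feasible $X$ and every $i\in Q(X)$, either (C) or (H) holds for $(\Lambda(X),Q(X),i)$, or the following condition holds:*

**(I′)** *Every $\lambda$ satisfying (R2) at $X$ has $n_-(\Delta_i(\lambda))\le1$.*

*The implication from b) to a) holds for every $b$.*

*Proof of Theorem 2:* If $b$ is not tight, Lemma 1 gives a rigid $X$ with $\mathrm{rank}(X_i)\ge2$ for some $i\le m$. Then (I′) fails. The adjoint of $L_{A,V}$ is onto, and $\Lambda(X)$ is the kernel of its last component. So $\Lambda(X)$ maps onto the remaining components, and (C) and (H) fail by Lemma 3.

For the converse, we first specify the exceptional set. For nonempty $A\subseteq\{1,\dots,M\}$ and $k\in\{0,\dots,n\}^{m+1}$, define

$$\phi_{A,k}(V)=\Big(\sum_j\mathrm{Tr}(F_{tj}V_jV_j^H)\Big)_{t\in A},\qquad V_j\in\mathbb C^{n\times k_j}.$$

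Let $\Sigma_{A,k}$ be the real algebraic set of $V$ for which $L_{A,V}$ is not injective. Whenever it is a proper subset, partition it into finitely many smooth manifolds of positive codimension [16]. Call $b$ *regular* if, for all $A$ and $k$, the subvector $b_A$ is a regular value of $\phi_{A,k}$ and of its restrictions to these manifolds. By Sard's theorem, almost every $b$ is regular.

For regular $b$, the fiber $\phi_{A,k}^{-1}(b_A)$ is a manifold, and each of the manifolds above meets it in a manifold of smaller dimension, or not at all. Thus the complement of a proper $\Sigma_{A,k}$ is dense in the fiber.

Let $b$ be regular. Suppose that all three conditions fail at $(X,i)$, and let $\lambda$ violate (I′). Consider the feasible points $X'$ with $A(X')\supseteq A(X)$ and $\mathrm{range}(X'_j)\subseteq\mathrm{range}(X_j)$ for all $j$. They form a nonempty closed face containing no line. Choose an extreme point $X'$ of this face. It is rigid, with the same $\lambda$. If $\mathrm{rank}(X_j')\ge2$ for some $j\le m$, Lemma 1 finishes the proof. Otherwise write

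$$X'_j=x_jx_j^H\ \ (j\le m),\qquad X'_{m+1}=WW^H,$$

where $x_j$ may be zero and $W$ has full column rank. Put $A=A(X')$, which is nonempty because $\lambda\ne0$. Let $k_i=2$, let $k_j=1$ for the other $j\in Q(X)$, let $k_{m+1}=\mathrm{rank}(W)$, and let the remaining $k_j$ be zero.

We claim that $\Sigma_{A,k}$ is proper. Take the $V_j$, $j\in Q(X)$, from Lemma 3, and take $V_{m+1}=W$. Suppose $L_{A,V}(D)=0$. Pairing this equation with members of $\Lambda(X)$ removes the last block, so the surjectivity of (4) gives $D_j=0$ for $j\le m$. Then (R1) at $X'$ gives $D_{m+1}=0$. This proves the claim.

Next we construct a feasible point with factors of these sizes. For $j\in Q(X)$, choose $V_j\in\mathbb C^{n\times k_j}$ with

$$V_j^H\Delta_j(\lambda)V_j\prec0,\tag{6}$$

taking $x_j$ as the first column whenever $x_j\ne0$. This is possible for $j=i$ because $n_-(\Delta_i(\lambda))\ge2$, so the $\Delta_i(\lambda)$-orthogonal complement of a negative vector contains another negative vector. Set $V_{m+1}=W$. Call the nonzero $x_j$ and the columns of $W$ *old*, and multiply all other columns by $\epsilon$.

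At $\epsilon=0$ we have $\phi_{A,k}=b_A$. The derivative with respect to the old columns is onto, by regularity for the rank vector of $X'$. For small $\epsilon>0$, the implicit function theorem therefore restores $\phi_{A,k}=b_A$ by a change of the old columns that tends to zero with $\epsilon$. Inequality (6) survives this small change and is unaffected by scaling columns. The constraints outside $A$ remain slack.

Finally, move slightly within the fiber to leave $\Sigma_{A,k}$. The resulting feasible point is rigid and has $\mathrm{rank}(X_i)=2$. By Lemma 1, $b$ is not tight. ■

For a single block and unrestricted objectives, Theorem 2 says that a form of non-intersection of the constraints is almost always necessary.

**Corollary 2** *Fix $F_1,\dots,F_M\in\mathbb H^n$, and consider minimizing $\mathrm{Tr}(CX)$ subject to $\mathrm{Tr}(F_tX)\trianglelefteq_tb_t$ and $X\succeq0$. For almost every $b$, the following are equivalent.*

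*a) For every $C\in\mathbb H^n$ whose minimum is attained, it is attained at a matrix of rank at most one.*

*b) Any four constraints that are active together at a feasible $X$ have matrices vanishing on a common hyperplane.*

*Proof:* Add a free block that occurs only in a new constraint $\mathrm{Tr}(X_2)\le b_0$. Every $C$ satisfies (2) with $C_2=-cI$ for large $c$. By Fubini's theorem, for almost every $b$ some $b_0>0$ makes $(b,b_0)$ regular. Regularity implies that the active $F_t$ at any feasible point are linearly independent, and that none is active at $X=0$. This settles $n=1$.

For $n\ge2$, condition (I′) fails whenever $X\neq0$ and $\mathrm{Tr}(X_2)=b_0$, since the new constraint alone gives $\Delta_1=-I$. By Theorem 2, a) holds exactly when every active set has at most three members or has a common hyperplane. This is equivalent to b), since two quadruples sharing three independent matrices must share their hyperplane. ■

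Condition b) amounts to at most $\binom M4$ semidefinite feasibility problems.

**Remark 2** The exceptional set cannot be removed. For $n\ge3$, the positive semidefinite Toeplitz matrices of unit trace have only rank-one extreme points, although they are defined by more than three independent equations, one with matrix $I$. In particular, Theorem 2 does not classify the homogeneous case $b=0$ studied in [7, 10].

## 3. APPLICATIONS

### 3.1. Multicast Beamforming

Let one beamformer $w$ serve any number of users, with no free block and a positive semidefinite power cost. If channel estimation error is treated as noise, user $t$ requires

$$|h_t^Hw|^2\ge\gamma_t(\sigma_t^2+\varepsilon_t^2\|w\|^2),$$

so $F_t=\gamma_t\varepsilon_t^2I-h_th_t^H$. Suppose that $\gamma_t\varepsilon_t^2\ge\|h_t\|^2/2$ for all $t$. Then each $F_t$ has nonnegative trace on every two-dimensional subspace, and so does the matrix of a per-antenna power constraint. No nonnegative combination can have two negative eigenvalues. By Corollary 1, SDR is tight, with or without per-antenna constraints. Here arbitrarily many indefinite constraints act on one block, which [4] does not allow.

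Now let all $\varepsilon_t=0$, and omit the per-antenna constraints. For almost all positive targets, *SDR is tight for every positive semidefinite cost if and only if no feasible covariance meets four targets with equality.* Sufficiency is (C). For necessity, pass to an extreme point at which the four constraints remain active. By (R1), no nonzero vector in its range is orthogonal to all active channels. By regularity, the active matrices are independent, so these channels are not all parallel. The indicator vector of the active set then violates (I′), and (C) and (H) fail as well.

### 3.2. Simultaneous Wireless Information and Power Transfer

Consider $K$ users and $L$ energy receivers, without cancellation of the energy signal $X_{K+1}$. In [4] the energy receivers may have channel correlation matrices $G_l$ of any rank. We allow this for the users too, with matrices $R_k\succeq0$ and targets $\gamma_k>0$:

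$$\mathrm{Tr}\Big(R_k\Big(\sum_{j\ne k}X_j-\frac{X_k}{\gamma_k}\Big)\Big)\le-\sigma_k^2,\qquad\mathrm{Tr}\Big(G_l\sum_jX_j\Big)\ge e_l.\tag{7}$$

The sums include $j=K+1$. Assume that the $K+L$ matrices $R_k,G_l$ are linearly independent, and take $P=\{1,\dots,K\}$.

Here $\Delta_i(\lambda)=-\lambda_i(1+1/\gamma_i)R_i$, so (I) holds exactly when $R_i$ has rank one. Also, $d(J)=K+L$ for all nonempty $J$, so (C) means $L\le2$. Condition (H) could hold only with $J=\{i\}$, and it would then force $R_i$ to have rank one. Therefore *the guarantee of Theorem 1 holds if and only if $L\le2$ or every $R_k$ has rank one.*

Theorem 2 locates the failure at physical parameters. Suppose some $R_k$ has higher rank. For almost all positive noise powers and energy targets, $b$ is not tight if some feasible beamforming design without an energy signal meets all user targets and three energy targets with equality.

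### 3.3. Physical-Layer Security

Let $X_{K+1}$ be artificial noise, and let $G_1,\dots,G_L$ describe $L\ge1$ eavesdroppers. Replace the energy constraints in (7) by

$$\mathrm{Tr}\Big(G_l\Big(\frac{X_k}{\eta_{lk}}-\sum_{j\ne k}X_j\Big)\Big)\le\bar\sigma_l^2\qquad\text{for all }l,k,$$

where $\eta_{lk}>0$. Keep the independence assumption and the set $P$, and suppose that $\sum_k\eta_{lk}/(1+\eta_{lk})\ne1$ for every $l$.

The $K\times K$ coefficient matrix $\mathrm{Diag}(1+1/\eta_{lk})-\mathbf1\mathbf1^T$ of each eavesdropper is then invertible, so $d(J)=K+L|J|$ for nonempty $J$. Hence (C) means $K+L\le3$. The eavesdroppers add only positive semidefinite terms to $\Delta_i(\lambda)$, so (I) and (H) behave as in Section 3.2. Thus *the guarantee of Theorem 1 holds if and only if $K+L\le3$ or every $R_k$ has rank one.*

## 4. CONCLUSIONS

We have classified the rank-one guarantees for complex separable SDPs that hold for all objectives satisfying Li and Ma's inequality. An eigenvalue condition and two counting conditions account for all of them, both when the right-hand side is arbitrary and, in local form, for almost every fixed right-hand side. Any further guarantee for a given right-hand side must therefore use more information about the objective, or apply only to an exceptional set of right-hand sides.
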